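# Exact Realization of Beta Mixtures as Cosine Similarities Using Finite-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta mixtures have been proposed as a model for the cosine similarities of image embeddings in object re-identification (Re-ID). The model is fitted to scores alone, so it does not reveal whether any embedding could have produced them. We prove that every finite Beta mixture is exactly the law of the cosine similarity of two independent, identically distributed vectors in a finite-dimensional space. For $\mathrm{Beta}(\alpha,\beta)$ with $\beta\ge1$ and $\alpha$ bounded above, the least possible dimension has order $\beta^2/\alpha$. All mixtures with parameters in $[1,B]$ are realized in dimension $O(B^2)$, whatever the number of components, and this order is optimal. Two Beta laws with a nondecreasing likelihood ratio can be realized together as the similar and dissimilar classes of one embedding. The construction also shows that every compactly supported law with a power-law density near zero is a distance distribution in some Euclidean space.

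## I. Introduction

A Re-ID system maps images to feature vectors and compares them by cosine similarity. Ahmad, Murphy and Krylov [1] detect mislabeled image pairs by assigning one Beta distribution to the scores of dissimilar pairs and another to those of similar pairs. Their method, Beta-SOD, is supported by an identifiability theorem, which concerns the recovery of the two components from their mixture.

We ask a question that precedes recovery. *Can the cosine similarities of an embedding follow a prescribed Beta mixture, and how many features does this take?* Both vectors of a pair come from the same population, so their inner product is constrained by positive definiteness and by the dimension. Uniform measures on spheres and projective spaces produce some Beta laws, but only with parameters in $\frac12\mathbb Z$. A fitted model has arbitrary real parameters.

Our construction starts from the kernel $\min(s,s')$. Any law on $[0,1]$ is the law of the minimum of two i.i.d. variables, but this kernel has infinite rank and its vectors do not have unit length. We replace it by a curve in finite dimension that reproduces it exactly for most pairs. The remaining pairs contribute a density smaller than half the target, and a fixed-point argument cancels their effect.

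The paper establishes the following results.

- Every finite Beta mixture is realizable in finite dimension. So is every law on $[0,1]$ with a power-law density near $1$, however irregular it is elsewhere (Theorem 2).
- The least dimension has order $\beta^2/\alpha$ for a Beta law with $\beta\ge1$ and bounded $\alpha$. It has order $B^2$ for the class of mixtures with parameters in $[1,B]$ (Theorems 1 and 3).
- The two classes of [1] can be realized simultaneously whenever a higher score is stronger evidence of a match. The similar class can never have the larger parameter $\beta$ (Theorem 4).

## II. Related work in similarity distributions

Theoretical work on the model of [1] and its Dirichlet extension [2] concerns identifiability. The Beta law of the cosine on a uniform sphere is classical and is used to estimate intrinsic dimension [3]. Restrictions on inner products go back to Schoenberg [4] and Welch [5], and our first lower bound is a form of Welch's argument.

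The closest work is on the distance problem, which asks for the possible laws of the distance between two i.i.d. points. As recounted in [8], it began with a question of Aldous about Hilbert space. Aldous, Blanc and Curien [6] studied it for general separable metric spaces and realized all finitely supported laws with an atom at $0$. Gross [7] realized densities on $[0,1]$ bounded above and below. Thäle and Tuchel [8] then proved that an atomless law is realizable exactly when its support contains $0$. In these theorems the metric is built to suit the law. To our knowledge, no comparable result was available in Euclidean space, where the criterion of [8] is false (see Sec. V).

Several ideas from earlier work are used below. The idealized model based on the square root of a distribution function appears in [7], [8]. The bookkeeping in Lemma 3, where scores within components are deducted from the target, follows the same scheme as [8]. Lemma 1 uses circulant embedding of a covariance [9], and the multiplicative factor in Theorem 4 is a known hypergeometric law [10].

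## III. Realizability and lower bounds

We write $f(x;\alpha,\beta)\propto x^{\alpha-1}(1-x)^{\beta-1}$ for the Beta density. A law $\mu$ on $[0,1]$ is *realizable in dimension $d$* if there are i.i.d. random unit vectors $X,X'\in\mathbb R^d$ with $X\cdot X'\sim\mu$. The least such $d$ is $d(\mu)$, or $d(\alpha,\beta)$ for a Beta law. The letter $C$ denotes absolute constants, and subscripts indicate any dependence on parameters.

Table I lists classical examples. In each row $u$ is a uniform unit vector. In the last three rows, $n\ge2$ and $uu^*$ lies in the real space of Hermitian matrices, so the similarity is $|u^*u'|^2$.

**Table I.** Homogeneous realizations.

| Space of $u$ | $X$ | $(\alpha,\beta)$ | Dimension |
|---|---|---|---|
| $\mathbb R^{n+1}$ | $(1,u)/\sqrt2$ | $(n/2,\,n/2)$ | $n+2$ |
| $\mathbb R^n$ | $uu^*$ | $(1/2,\,(n-1)/2)$ | $n(n+1)/2$ |
| $\mathbb C^n$ | $uu^*$ | $(1,\,n-1)$ | $n^2$ |
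| $\mathbb H^n$ | $uu^*$ | $(2,\,2n-2)$ | $n(2n-1)$ |

We denote by $U_m$ the vector from the third row that realizes $\mathrm{Beta}(1,m)$ in dimension $(m+1)^2$.

**Theorem 1.** *For all $\alpha,\beta>0$,*
$$d(\alpha,\beta)\ge1+\max\Big\{\frac{\beta(\alpha+\beta+1)}{\alpha},\ 2\beta\Big\}.$$

*Proof.* Let $S=X\cdot X'$ have this Beta law in dimension $d$, so that $d\ge2$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E XX^\top$, and put $p=\mathbb ES$. Then $\sum\lambda_i=1$ and
$$\lambda_1\ge\|\mathbb EX\|^2=p\ge\mathbb ES^2=\sum\lambda_i^2\ge1/d.$$
The function $y^2+(1-y)^2/(d-1)$ increases for $y\ge1/d$, and its value at $\lambda_1$ is at most $\sum\lambda_i^2$. Hence $\operatorname{Var}S\ge(1-p)^2/(d-1)$. Substituting the Beta mean and variance gives the first bound.

For the second we use the covering argument of [6]. Partition the sphere into at most $C_d\,r^{-(d-1)/2}$ sets of diameter at most $\sqrt{2r}$. By the Cauchy–Schwarz inequality,
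$$\Pr(S\ge1-r)\ge r^{(d-1)/2}/C_d,\qquad 0<r\le1.\tag{1}$$
The left side is $O(r^\beta)$, so $2\beta\le d-1$. ∎

Every row of Table I attains this bound. It also restricts the 1280-dimensional features of [1]: for example, independent pairs of them cannot have similarity law $\mathrm{Beta}(1,35)$.

## IV. Embedding construction

We first need a finite-dimensional substitute for the kernel $\min(s,s')$.

**Lemma 1.** *Let $0<\varepsilon\le1/8$ and $0<\theta\le\varepsilon^4/256$. There is a map $\gamma:[0,1]\to\mathbb R^D$ with $D\le C\varepsilon^{-1}\log(1/\theta)$, continuous outside a countable subset of $(0,1)$, such that*
$$\|\gamma(s)\|^2=s+\varepsilon(1-s),\qquad\gamma(s)\cdot\gamma(1)=s.$$
*For $0\le s<s'<1$ and $0\le\omega<1$, the quantity*
$$S(s,s',\omega)=\gamma(s)\cdot\gamma(s')+(1-\varepsilon)\,\omega\sqrt{(1-s)(1-s')}\tag{2}$$
*has the following properties.*

*(i) $S\ge s$ and $1-S\ge(1-2\varepsilon)(1-\omega)(1-s)$.*

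*(ii) $S=s$ if $\omega=0$ and $\theta\le(1-s')/(1-s)\le1-\varepsilon$.*

*(iii) For fixed $s'$ and $\omega$, the image of Lebesgue measure on $(0,s')$ under $s\mapsto S$ has density at most $12/(1-\omega)$.*

*Proof.* **Grid.** Put $t_0=0$. For $j\ge1$, define $t_j$ by $t_j/(1-t_j)=\varepsilon(1+\varepsilon)^{j-1}$. The cells $I_j=[t_j,t_{j+1})$ have lengths $\Delta_j$, and direct computation gives
$$\frac{\varepsilon^2}{2}\le\frac{\Delta_j}{1-t_j}\le\varepsilon,\qquad\frac{1-t_{j+n}}{1-t_j}<\frac{(1+\varepsilon)^{1-n}}{\varepsilon}\quad(n\ge1).\tag{3}$$
Let $L$ be the least integer with $\varepsilon(1+\varepsilon)^{L-2}\ge1/\theta$. Then $L\le C\varepsilon^{-1}\log(1/\theta)$ and
$$1-t_k<\theta(1-t_j)\quad\text{whenever }k-j\ge L-1.\tag{4}$$

**Vertices.** Let $q=(1+\varepsilon)^{-1/2}$. There are unit vectors $z_j\in\mathbb R^{2L}$ with
$$z_j\cdot z_k=q^{\operatorname{dist}(j-k,\,2L\mathbb Z)}.$$
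Indeed, the cycle of length $2L$ embeds isometrically in the Hamming cube $\{0,1\}^L$, where this kernel is a product of $L$ positive definite kernels.

Take a unit vector $o$ orthogonal to all $z_j$, and set $v_j=t_jo+\sqrt{t_j(1-t_j)}\,z_j$. For $j\le k$, the definition of the grid gives
$$E_{jk}:=v_j\cdot v_k-t_j=\sqrt{t_j(1-t_j)t_k(1-t_k)}\,\big(z_j\cdot z_k-q^{k-j}\big).$$
Thus $E_{jk}=0$ for $k-j\le L$. By (4), we have $0\le E_{jk}\le\sqrt\theta\,(1-t_j)$ in all cases.

**Curve.** For $s=t_j+u\Delta_j\in I_j$, define
$$v(s)=(1-u)v_j+uv_{j+1},\qquad a(s)=\sqrt{u(1-u)\Delta_j+\varepsilon(1-s)}.$$
With new orthonormal vectors $e_0,\dots,e_{L-1}$, put
$$\gamma(s)=v(s)+a(s)\,e_{j\bmod L},\qquad\gamma(1)=o.$$
This uses $3L+1$ dimensions. The map $\gamma$ is continuous except at $t_1,t_2,\dots$, and $\gamma(s)\cdot o=s$. The function $a$ is continuous and satisfies
$$\varepsilon(1-s)\le a(s)^2\le\tfrac32\varepsilon(1-s).\tag{5}$$
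Inside each cell its derivative satisfies $|\dot a|\le1/a$.

Let $s'=t_k+u'\Delta_k\in I_k$ with $s'\ge s$. The edge $v_{j+1}-v_j$ is orthogonal to $v_j$ and has squared length $\Delta_j$. So when $k=j$,
$$v(s)\cdot v(s')=s-u(1-u')\Delta_j,\qquad a(s)a(s')\ge u(1-u')\Delta_j.\tag{6}$$
Taking $s'=s$ gives the stated norm of $\gamma(s)$. When $k>j$, bilinear interpolation of the bounds on $E$ gives
$$0\le v(s)\cdot v(s')-s\le\sqrt\theta\,(1-s),\tag{7}$$
and the middle term vanishes if $k-j<L$. Interpolation also gives, by (3),
$$\partial_s\big(v(s)\cdot v(s')\big)\ge1-\sqrt\theta\,(1-t_j)/\Delta_j\ge7/8.\tag{8}$$

**Properties (i) and (ii).** By (5)–(7),
$$s\le\gamma(s)\cdot\gamma(s')\le s+2\varepsilon(1-s).$$
Expression (2) is affine and increasing in $\omega$. At $\omega=1$ it is an inner product of unit vectors, and so is at most $1$. This proves (i). Under the hypothesis of (ii), (3) excludes $k=j$ and (4) excludes $k-j\ge L$. Hence $S=s$.

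**Property (iii).** Fix $s'\in I_k$ and $\omega$. The last term of (2) has $s$-derivative at least $-(1-\varepsilon)\omega/2$. Let $S_*(s)$ be the sum of this term and $v(s)\cdot v(s')$. Split $(0,s')$ into three sets.

On the cells with $j<k$ and $j\not\equiv k\pmod L$, we have $S=S_*$. The function $S_*$ is continuous on all of $[0,t_k]$, with slope at least $3/8$ by (8).

On the cells with $j<k$ and $j\equiv k\pmod L$, if there are any, we have $S=S_*+a(s)a(s')$. This expression is continuous on the interval $[0,t_{k-L+1}]$, which contains those cells. On that interval (4) and (5) give $|\dot a(s)|a(s')\le\sqrt{3\theta/2}\le1/8$, so the slope is at least $1/4$.

On $I_k$, the vector $\gamma(s)-v_k$ lies in a fixed plane, with orthonormal coordinates $y=u\sqrt{\Delta_k}$ and $a>0$. Since $y^2+a^2$ is affine in $y$, it moves monotonically along a half circle. Therefore $\|\gamma(s)-\gamma(s')\|$ decreases as $s$ increases to $s'$. By polarization,
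$$\partial_s\big(\gamma(s)\cdot\gamma(s')\big)\ge\tfrac12\partial_s\|\gamma(s)\|^2=(1-\varepsilon)/2,$$
so $\partial_sS\ge(1-\varepsilon)(1-\omega)/2$.

On each of the three sets, $s\mapsto S$ therefore has an inverse with Lipschitz constant at most $4/(1-\omega)$. This proves (iii). ∎

Now let $h\ge0$ be an integrable function on $(0,1)$ with positive integral, and put $H(x)=\int_x^1h$. For $K,B,\Lambda\ge1$, call $h$ *$(K,B,\Lambda)$-regular* if
$$h(s)\le K\Big(\frac{1-s}{1-x}\Big)^{B-1}h(x),\qquad0<s\le x<1,\tag{9}$$
$$H(1-e^{-\Lambda}r)\le\tfrac12H(1-r),\qquad0<r\le1.\tag{10}$$
Both conditions are preserved under positive scalar multiples and under mixing.

**Lemma 2.** *Let $\mu=p\delta_1+h(x)\,dx$ be a probability measure, where $p\ge0$ and $h$ is $(K,B,\Lambda)$-regular. Then $d(\mu)\le C_KB(B+\Lambda)$.*

*Proof.* Extend $h$ by zero to $(-\infty,0]$. By (9), $H>0$ on $(-\infty,1)$. Integrating (9) gives, for $\kappa\ge1$, $0<r\le1$ and $s<1$,
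$$H(1-\kappa r)\le K\kappa^BH(1-r),\qquad h(s)\le\frac{KB\,H(s)}{1-s}.\tag{11}$$
Choose
$$\delta=\frac1{2400K^2},\quad\varepsilon=\frac{\delta^2}B,\quad n=\Big\lceil2\log_2\frac1\delta\Big\rceil,\quad\theta=\frac{\varepsilon^4e^{-n\Lambda}}{256},$$
and put $M=\lceil1/\delta\rceil$ and $m=\lceil3B\rceil$. Note that $(1-2\varepsilon)^{-2B}\le2$.

**Candidate embeddings.** Let $\mathcal C$ be the set of probability measures $\lambda=p\delta_1+\varphi(x)\,dx$ with $h/2\le\varphi\le3h/2$. For $\lambda\in\mathcal C$, take a variable $T$ with
$$\Pr(T\ge s)=\sqrt{\lambda[s,1]}.$$
The minimum of two independent copies of $T$ has law $\lambda$. Put $G(s)=\sqrt{\mu[s,1]}\ge\sqrt{H(s)}$. On $(0,1)$, the density of $T$ is $g(s)=\varphi(s)/(2\sqrt{\lambda[s,1]})$. Hence, for every interval $\mathcal J\subset(-\infty,1)$,
$$g\le\frac{2h}G,\qquad\Pr(T\in\mathcal J)\le\sqrt{\lambda(\mathcal J)}\le2\Big(\int_{\mathcal J}h\Big)^{1/2}.\tag{12}$$

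Independently of $T$, let $V$ be a copy of $U_m$ placed in one of $M$ orthogonal blocks, chosen uniformly. With $\gamma$ from Lemma 1, define the unit vector
$$X=\gamma(T)\oplus\sqrt{(1-\varepsilon)(1-T)}\;V.$$
Its dimension is $D+M(m+1)^2\le C_KB(B+\Lambda)$. Let $Q(\lambda)$ be the law of $X\cdot X'$ for an independent copy $X'$. We seek $\lambda$ with $Q(\lambda)=\mu$.

**Exceptional pairs.** Write $s=\min(T,T')$, $s'=\max(T,T')$ and $\omega=V\cdot V'$. With probability $1/M$ the blocks agree and $\omega\sim\mathrm{Beta}(1,m)$. Otherwise $\omega=0$.

If $s'=1$, then $X\cdot X'=s$. If $s'<1$, then almost surely $s<s'$ and $X\cdot X'=S(s,s',\omega)$. By (ii), this equals $s$ outside three events:

- (a) $\omega>0$;
- (b) $\omega=0$ and $1-s'>(1-\varepsilon)(1-s)$;
- (c) $\omega=0$ and $1-s'<\theta(1-s)$.

Let $\lambda_{\rm ex}$ and $Q_{\rm ex}$ be the subprobability laws of $s$ and $X\cdot X'$ on the union of these events, with $s'<1$. Then
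$$Q(\lambda)=\lambda-\lambda_{\rm ex}+Q_{\rm ex}.\tag{13}$$
We claim that both exceptional measures have densities at most $h/2$.

Fix $s'$ and $\omega$, and put $\kappa=[(1-2\varepsilon)(1-\omega)]^{-1}$. Let $x=S(s,s',\omega)$ when treating $Q_{\rm ex}$, and $x=s$ when treating $\lambda_{\rm ex}$. Both maps satisfy (i) and (iii), so
$$1-x\le1-s\le\kappa(1-x).\tag{14}$$
By (9) and (12), $g(s)\le2K\kappa^{B-1}h(x)/G(x)$. By (iii), the image of $g(s)\,ds$ on $(0,s')$ therefore has density at most
$$24K\kappa^B\,h(x)/G(x).\tag{15}$$

For given $x$ and $\omega$, each event together with (14) confines $s'$ to an interval $\mathcal J$.

In case (a), $0<1-s'\le\kappa(1-x)$. By (11), $\int_{\mathcal J}h\le K\kappa^BH(x)$. Moreover,
$$\mathbb E[\kappa^{3B/2}\mid\omega>0]\le\frac{2m}{m-3B/2}\le4.$$

In case (b), $(1-\varepsilon)(1-x)\le1-s'\le\kappa(1-x)$, with $\kappa=(1-2\varepsilon)^{-1}$ and $\kappa^B\le2$. The two parts of (11) give
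$$\int_{\mathcal J}h\le KB\cdot2KH(x)\cdot\log\frac\kappa{1-\varepsilon}\le8K^2\delta^2H(x).$$

In case (c), $\kappa^B\le2$ and $0<1-s'\le2\theta(1-x)$. Applying (10) $n$ times gives $\int_{\mathcal J}h\le\delta^2H(x)$.

Integrate (15) over $s'$ using (12), then over $\omega$, and double the result for the two orders of $T,T'$. The exceptional density is at most
$$96K\,\frac{h(x)\sqrt{H(x)}}{G(x)}\Big(\frac{4\sqrt K}M+2\sqrt8\,K\delta+2\delta\Big)\le1152K^2\delta\,h(x)\le\frac{h(x)}2,$$
as claimed.

**Fixed point.** By (13) and the claim,
$$\Psi(\lambda)=\mu+\lambda-Q(\lambda)=\mu+\lambda_{\rm ex}-Q_{\rm ex}$$
has mass one and belongs to $\mathcal C$. The set $\mathcal C$ is convex, contains $\mu$, and is compact for weak convergence of measures on $[0,1]$.

If $\lambda_i\to\lambda$ in $\mathcal C$, the tails converge at every $s<1$, so the laws of $T$ converge. The limit gives no mass to the discontinuities of $\gamma$. By the continuous mapping theorem, $Q(\lambda_i)\to Q(\lambda)$. Thus $\Psi$ is continuous.

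The Schauder–Tychonoff theorem [11] states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point of $\Psi$ we have $Q(\lambda)=\mu$. ∎

The next lemma removes all assumptions away from $x=1$.

**Lemma 3.** *Let $0<t<1$, $0<c\le1$, and let $m\ge1$ be an integer. Put $\sigma(x)=m(1-x)^{m-1}/(1-t)^m$ on $(t,1)$. Suppose that a law $\mu$ on $[0,1]$ has a density $h\ge c\sigma$ on $(t,1)$, and that $y\mapsto h(t+(1-t)y)$ is $(K,B,\Lambda)$-regular. Then*
$$d(\mu)\le C_KB(B+\Lambda)+Cm^2\Big(\frac1c+\frac{mt}{1-t}\Big).$$

*Proof.* **Weights.** Put $\eta=c/4$, and cut $[0,t]$ into $N=\lceil2mt/(1-t)\rceil$ equal intervals. We remove the mass of $\mu|_{[0,t]}$ from left to right in pieces $\mu_j$, splitting atoms when necessary. Start with $b_0=0$ and $\rho_0=1$.

At step $j$, if the mass left in the current interval exceeds $2\eta(\rho_{j-1}-\eta)$, remove exactly that amount and let $b_j$ be the point reached. Otherwise remove all that is left there, let $b_j$ be the right endpoint, and pass to the next interval. Writing $|\mu_j|$ for the removed mass, define $w_j\in[0,\eta]$ and $\rho_j$ by
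$$2w_j(\rho_{j-1}-w_j)=|\mu_j|,\qquad\rho_j=\rho_{j-1}-w_j.$$
This is well defined while $\rho_{j-1}\ge2\eta$. By induction, $\rho_j>0$ and
$$\rho_j^2=1-\sum_{i\le j}|\mu_i|-\sum_{i\le j}w_i^2\ge c-\eta\ge4\eta^2,\tag{16}$$
so the procedure can always continue.

Each step has $w_j=\eta$ or finishes an interval. The procedure thus ends after $J\le4/c+N$ steps, with $b_J=t$. The piece $\mu_j$ is carried by $[b_{j-1},b_j]$, whose length $\ell_j$ is at most $(1-t)/(2m)$.

**Vectors.** With orthonormal $e_1,\dots,e_J$, put $p_j=\sum_{i\le j}\sqrt{\ell_i}\,e_i$. With probability $w_j$, the vector $X$ has type $j$. In that case draw $T\sim\mu_j/|\mu_j|$ and set
$$y=p_{j-1}+\frac{T-b_{j-1}}{\sqrt{\ell_j}}\,e_j,\qquad X=y\oplus\sqrt{1-\|y\|^2}\,\big(\sqrt{\xi_j}\oplus\sqrt{1-\xi_j}\,U_m\big).$$
Here $\xi_j=(t-b_{j-1})/(1-b_j)\in[0,1)$, the vector $U_m$ is independent of $T$, and the $e_j$ term is omitted if $\ell_j=0$. The second summand of $X$ occupies a block reserved for type $j$.

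With the remaining probability $\rho_J$, the vector has the final type, $X=p_J\oplus\sqrt{1-t}\,Y$. The random unit vector $Y$ lies in a further block and is chosen below.

A vector of type $j$ has inner product exactly $T$ with every vector of a later type. Since $2w_j\rho_j=|\mu_j|$, pairs of different types contribute precisely $\mu|_{[0,t]}$.

For two vectors of type $j$, condition on $y,y'$. Their similarity is
$$y\cdot y'+r\big(\xi_j+(1-\xi_j)W\big),\qquad W\sim\mathrm{Beta}(1,m),$$
where $r=\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}\ge1-b_j$ and $y\cdot y'\ge b_{j-1}$. It is at least $t$, and its value at $W=1$ is at most $1$. Its slope in $W$ is at least $1-t-\ell_j\ge(1-t)(1-\frac1{2m})$. Its density is therefore at most $(1-\frac1{2m})^{-m}\sigma\le2\sigma$. Summed over $j$, these pairs contribute a measure $\mathcal E$ on $(t,1)$ with density at most
$$2\sigma\sum_jw_j^2\le2\eta\sigma\le h/2.$$

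By (16), the remainder $\mu|_{(t,1]}-\mathcal E$ has mass $\rho_J^2$. Its density lies between $h/2$ and $h$. After normalization and rescaling to $[0,1]$, it consists of a $(2K,B,2\Lambda)$-regular density and possibly an atom at $1$. Choose $Y$ to realize it, using Lemma 2. Then $X\cdot X'\sim\mu$, and $X$ has $J(2+(m+1)^2)$ more coordinates than $Y$. ∎

## V. Beta mixtures realizability

We can now answer the existence question.

**Theorem 2.** *Let $\mu$ be a law on $[0,1]$. Suppose that, for some $0<t<1$ and $\beta>0$, its restriction to $(t,1)$ has a density between two positive multiples of $(1-x)^{\beta-1}$. Then $d(\mu)<\infty$. In particular, every finite Beta mixture is realizable in finite dimension.*

*Proof.* Let $K\ge1$ be the ratio of the two multiples. The rescaled density is regular with this $K$, with $B=\max(1,\beta)$ and with $\Lambda=1+\beta^{-1}\log(2K)$. Apply Lemma 3 with $m=\lceil\beta\rceil$ and sufficiently small $c$. For a finite Beta mixture, take $t=1/2$ and $\beta=\min_i\beta_i$. ∎

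The same result can be stated for distances.

**Corollary 1.** *Let $\nu$ be a compactly supported law on $[0,\infty)$. Suppose that on some interval $(0,r_0)$ it has a density between two positive multiples of $r^{\tau-1}$, where $\tau>0$. Then $\nu$ is the law of the distance between two i.i.d. points of a finite-dimensional Euclidean space.*

*Proof.* Rescale so that $\nu$ is carried by $[0,\sqrt2]$. Its image under $r\mapsto1-r^2/2$ satisfies Theorem 2 with $\beta=\tau/2$. For unit vectors, $X\cdot X'=1-\|X-X'\|^2/2$. ∎

In particular, all the densities bounded above and below that were treated in [7] occur in Euclidean space. Some condition at the endpoint is unavoidable. By (1), a similarity density proportional to $e^{-1/(1-x)}$ is realizable in no finite dimension. The same covering argument excludes its distance law from every $\mathbb R^d$, although that law satisfies the criterion of [8].

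We next match the lower bound of Theorem 1.

**Theorem 3.** *(a) Every mixture $\mu$ of Beta laws with $1\le\alpha_i\le A$ and $1\le\beta_i\le B$ satisfies*
$$d(\mu)\le CB(B+\log A).$$

*(b) For every $A\ge1$, and all $0<\alpha\le A$ and $\beta\ge1$,*
$$\frac{\beta^2}\alpha\le d(\alpha,\beta)\le C_A\frac{\beta^2}\alpha.$$

*Proof.* (a) By Lemma 2, it suffices to show that each component is $(1,B,\log 8A)$-regular. Condition (9) holds because $x^{\alpha-1}(1-x)^{\beta-B}$ is nondecreasing. For (10), note that $1/2\le(1-y)^{\alpha-1}\le1$ when $0\le y\le1/(2A)$. Omitting the normalizing constant,
$$H\Big(1-\frac r{8A}\Big)\le\frac1\beta\Big(\frac r{8A}\Big)^\beta\le\frac1{4\beta}\Big(\frac r{2A}\Big)^\beta\le\frac12H\Big(1-\frac r{2A}\Big)\le\frac12H(1-r).$$

(b) The lower bound follows from Theorem 1, and part (a) covers $\alpha\ge1$. Let $\alpha<1$, and put $t=1/(2\beta)$, $m=\lceil3\beta\rceil\le4\beta$ and $h=f(\,\cdot\,;\alpha,\beta)$.

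On $[t,1)$, the logarithmic derivative of $h(x)(1-x)^{1-3\beta}$ is
$$\frac{\alpha-1}x+\frac{2\beta}{1-x}\ge0.\tag{17}$$
Also $h$ is nonincreasing, which gives (10) with $\Lambda=1$. The rescaled density is therefore $(1,3\beta,1)$-regular.

Splitting the normalizing integral at $t$ gives
$$\int_0^1x^{\alpha-1}(1-x)^{\beta-1}dx\le\frac{t^\alpha}\alpha+\frac{t^{\alpha-1}}\beta\le\frac{3t^\alpha}\alpha.$$
Since $(1-t)^\beta\ge1/2$, it follows that $(1-t)h(t)\ge\alpha\beta/3$. By (17),
$$h(x)\ge\frac{(1-t)h(t)}m\,\sigma(x)\ge\frac\alpha{12}\,\sigma(x),\qquad t<x<1.$$
Apply Lemma 3 with $c=\alpha/12$. As $mt/(1-t)\le4$, it gives $d(\alpha,\beta)\le C\beta^2/\alpha$. ∎

Taking $A=B$ in (a), dimension $CB^2$ suffices for all mixtures with parameters in $[1,B]$. By Theorem 1, the single component $\mathrm{Beta}(1,B)$ already requires $(B+1)^2$. Allowing more components therefore raises the worst-case dimension by at most a constant factor.

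## VI. Similar and dissimilar classes

To describe both classes of [1], represent a random identity by the law $\Pi$ of its feature vectors. Thus $\Pi$ is a random probability measure on the unit sphere. A similar pair consists of two independent draws from one $\Pi$, and its score is $S_1$. A dissimilar pair consists of draws from two independent copies of $\Pi$, and its score is $S_0$.

**Theorem 4.** *If $\alpha_0\le\alpha_1$ and $\beta_1\le\beta_0$, there is such a model in finite dimension with $S_0\sim\mathrm{Beta}(\alpha_0,\beta_0)$ and $S_1\sim\mathrm{Beta}(\alpha_1,\beta_1)$. Conversely, any model with these two laws, even in a separable Hilbert space, satisfies*
$$\beta_1\le\beta_0\quad\text{and}\quad\alpha_0/\beta_0\le\alpha_1/\beta_1.\tag{18}$$

*Proof.* The expansion of $x^{\alpha_0-\alpha_1}$ in powers of $1-x$ has nonnegative coefficients. Hence
$$f(x;\alpha_0,\beta_0)=\sum_{k\ge0}\pi_k\,f(x;\alpha_1,\beta_0+k)$$
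for some probabilities $\pi_k$. With the convention $\mathrm{Beta}(\,\cdot\,,0)=\delta_1$, define
$$\zeta=\sum_{k\ge0}\pi_k\,\mathrm{Beta}(\alpha_1+\beta_1,\ \beta_0-\beta_1+k).$$
Comparing moments shows that the product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,c)$ variables is $\mathrm{Beta}(a,b+c)$. So the product of independent variables with laws $\mathrm{Beta}(\alpha_1,\beta_1)$ and $\zeta$ is $\mathrm{Beta}(\alpha_0,\beta_0)$.

On $(0,1)$, the density of $\zeta$ has the form
$$x^{\alpha_1+\beta_1-1}\sum_{k\ge0}c_k(1-x)^{\beta_0-\beta_1+k-1},$$
where the $c_k\ge0$ grow at most polynomially, and $c_0=0$ if $\beta_0=\beta_1$. Either $\zeta=\delta_1$, or near $1$ this density is comparable to its first nonzero term. In both cases $d(\zeta)<\infty$, the latter by Theorem 2.

Let $Z$ realize $\zeta$, and let an independent $Y$ realize $\mathrm{Beta}(\alpha_1,\beta_1)$. Take $\Pi$ to be the conditional law of $Y\otimes Z$ given $Z$. Then $S_1=Y\cdot Y'$ and $S_0=(Y\cdot Y')(Z\cdot Z')$ have the required laws.

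For the converse, put $\mathbf m_n=\int x^{\otimes n}\,\Pi(dx)$. By Jensen's inequality,
$$\mathbb ES_1^n=\mathbb E\|\mathbf m_n\|^2\ge\|\mathbb E\mathbf m_n\|^2=\mathbb ES_0^n.$$
The case $n=1$ is the second inequality in (18). The $n$-th moment of $\mathrm{Beta}(\alpha,\beta)$ has order $n^{-\beta}$, so letting $n\to\infty$ gives the first. ∎

The sufficient condition says exactly that $f(x;\alpha_1,\beta_1)/f(x;\alpha_0,\beta_0)$ is nondecreasing. This is the case in which the tail filtering of [1] is a likelihood-ratio test. Mislabeling pairs at random then produces exact two-component Beta mixtures in both classes.

Two examples show that neither condition in Theorem 4 is a characterization. First, let each identity be a uniformly random great $k$-sphere inside the $n$-sphere, with $1\le k<n$, embedded as in the first row of Table I. This realizes $\alpha_1=\beta_1=k/2$ and $\alpha_0=\beta_0=n/2$, so $\alpha_0\le\alpha_1$ is not necessary.

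Second, the triangle inequality through an independent third image gives $\mathbb E(1-S_1)^2\le16\,\mathbb E(1-S_0)^2$. The parameters $(\alpha_0,\beta_0)=(100,1)$ and $(\alpha_1,\beta_1)=(1,1/100)$ satisfy (18). They violate this inequality, because $1/201>32/(101\cdot102)$.

## VII. Conclusion

Every finite Beta mixture is an exact cosine similarity law in finite dimension. For $\beta\ge1$ and bounded $\alpha$, a Beta law needs on the order of $\beta^2/\alpha$ features. In that range, the dimension forced by the first two moments suffices, up to a constant, to reproduce the whole distribution.

The constants in the upper bounds are large, and the constructed features may have negative coordinates. We have not determined the order of $d(\alpha,\beta)$ uniformly as $\alpha\to\infty$ or $\beta\to0$. For $\alpha,\beta\ge1$, our bounds place it between $\beta+\beta^2/\alpha$ and $C\beta(\beta+\log\alpha)$. The exact set of jointly realizable Beta pairs also remains open.
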